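# Consistent Bayesian variable selection that dominates least squares in linear models of growing dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number $p$ of regressors is fixed, consistent variable selection is known to make the maximum risk arbitrarily larger than that of least squares. We study when this conflict can be avoided if $p$ grows.

We consider the normal linear model with unknown variance, any design of full rank, $n\ge rp$ observations for a fixed $r>1$, and $p$ larger than a constant. We construct a prior on the $2^p$ models, proper for the regression coefficients, whose model averaged Bayes estimator of the mean has smaller quadratic risk than least squares at every parameter value.

For the same prior, the posterior probability of the true model tends to one under three conditions: the number $d$ of inactive regressors tends to infinity, the squared standardized nonzero coefficients are at least $Cn^{C/d}\log n$, and the total signal is bounded by a prescribed power of $n$. The estimator then has the oracle property, that is, it is asymptotically equal to least squares in the true model.

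We also prove two converses. For well conditioned designs and fixed $d\ge1$, no Bayesian procedure with the reference prior on the intercept and the variance is both consistent and minimax. For orthogonal designs and $d\ge 8$, a minimax estimator can have the oracle property only if the lower bound on the squared standardized coefficients is of order at least $p^{2/d}$.

## 1 Introduction

A prior for variable selection serves two purposes. It gives posterior probabilities to the candidate models, and it gives an estimator of the regression function by averaging over them. The usual requirement on the probabilities is consistency. The classical requirement on the estimator is minimaxity, which here means that its risk never exceeds that of least squares in the full model.

The literature on consistency is large. Intrinsic priors and mixtures of $g$-priors are treated by Liang et al. (2008), Casella et al. (2009), Moreno et al. (2010, 2015) and Bayarri et al. (2012). Sparse high dimensional models are treated by Johnson and Rossell (2012), Narisetty and He (2014), Castillo et al. (2015) and Rossell (2022), among others.

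Our starting point is the comparison of Bayes factors with a growing number of regressors by Moreno, Serrano-Pérez and Torres-Ruiz (2025). They discard, as inconsistent, a subclass of the robust priors in which the density of $g$ does not depend on $n$. That subclass contains the priors with which Strawderman (1971) obtained proper Bayes minimax estimators. On the other hand, the mixtures of $g$-priors that they retain have an unbounded risk ratio against least squares when $p=o(n)$ (Section 3.1). This raises the question of whether any prior meets both requirements.

For fixed $p$ the answer is negative. Yang (2005) proved that the consistency of BIC and the minimax rate of AIC cannot be combined. Leeb and Pötscher (2008) proved that every estimator that consistently finds the zero coefficients has unbounded scaled maximum risk. Proposed ways around the conflict change the criterion (Casella and Consonni, 2009; van Erven et al., 2012; Kirichenko and Grünwald, 2020).

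Bayes minimax estimators that shrink towards one target were developed by Strawderman (1971, 1973), Stein (1981), Fourdrinier et al. (1998) and Maruyama and Strawderman (2005). George (1986) introduced minimax shrinkage towards several targets, and Bhagwat et al. (2026) recently obtained proper Bayes estimators of that kind for a normal mean with known variance. Leung and Barron (2006) and Giraud (2008) bounded the risk of tempered averages of least squares estimators. These works on estimation are the closest to ours in method. We know of no published variable selection prior for which both exact minimaxity and posterior consistency have been proved.

We construct such a prior for unknown variance, any design of full rank, $n\ge rp$ and large $p$. Its estimator dominates least squares for each such $(n,p)$. It is consistent when the number $d$ of inactive regressors diverges, however slowly, under the signal conditions stated in the abstract. The true model need not be sparse, and $p$ may be proportional to $n$.

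For well conditioned designs, coefficients of order one and a true model other than the full one, this gives a complete answer among procedures with the reference prior on the common parameters. Consistency and minimaxity are compatible if and only if $d\to\infty$.

Section 2 sets the notation and Section 3 defines the prior. Section 4 contains the consistency theorem and the two converses. Section 5 gives the risk bounds for finite sample size, and Section 6 concludes. The proofs are in the appendices.

## 2 The models

Let $y\sim N_n(\mu,\sigma^2I_n)$ with $\mu=\beta_0\mathbf 1_n+X\beta$, where the $n\times p$ matrix $X$ has centered columns and rank $p$. Put $N=n-1$ and $m=N-p$.

For $\gamma\subseteq\{1,\dots,p\}$, the model $M_\gamma$ states that $\theta=X\beta$ belongs to the span $V_\gamma$ of the columns indexed by $\gamma$. We write $P_\gamma$ for the projection on $V_\gamma$, and $V$ for the span of all the columns. Let $z$ be the projection of $y$ on $V$, and let $S$ be the residual sum of squares of the full model. Then $z\sim N(\theta,\sigma^2I_V)$ and $S\sim\sigma^2\chi^2_m$ are independent.

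The true model is $T=\{j:\beta_j\ne0\}$. It has $t=|T|$ active and $d=p-t$ inactive regressors. With $\underline\kappa$ and $\overline\kappa$ the smallest and largest eigenvalues of $X'X$, we measure the smallest signal and the total signal by

$$
\lambda=\underline\kappa\,\min_{j\in T}\beta_j^2/\sigma^2,\qquad \Lambda=\overline\kappa\,|\beta|^2/\sigma^2 ,
$$

where $\lambda=\infty$ if $T$ is empty. In the *standard setting*, the eigenvalues of $X'X/n$ and the nonzero $|\beta_j|/\sigma$ are bounded away from $0$ and $\infty$. Then $\lambda$ is at least of order $n$ and $\Lambda=O(n^2)$.

A *Bayesian procedure* uses the reference prior $d\beta_0\,d\sigma/\sigma$ and, independently, a probability $\Pi=\sum_\gamma\pi(M_\gamma)\Pi_\gamma$ for $\vartheta=\theta/\sigma$. Here $\Pi_\gamma$ is a probability with a density on $V_\gamma$, and $\Pi_\emptyset$ is the point mass at $0$. Up to a constant, the marginal density of the data is

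$$
F(z,S)=\int\!\!\int_0^\infty\rho^{N-1}\exp\{-\tfrac12\rho^2S-\tfrac12|\rho z-\vartheta|^2\}\,d\rho\,\Pi(d\vartheta).\tag{1}
$$

The posterior probability $\Pr(M_\gamma\mid y)$ is the fraction of (1) contributed by $\pi(M_\gamma)\Pi_\gamma$. A sequence of procedures is *consistent* along a sequence of parameters if $\Pr(M_T\mid y)\to1$ in probability.

The risk of an estimator is $\mathcal R=E|\hat\mu-\mu|^2/\sigma^2$. For this loss the model averaged Bayes estimator is $\hat\mu=\bar y\mathbf 1_n+\hat\theta$, where

$$
\hat\theta=\frac{E(\theta/\sigma^2\mid y)}{E(1/\sigma^2\mid y)}=z+G,\qquad G=-\frac{\nabla_zF}{2\,\partial_SF}.\tag{2}
$$

Least squares in the full model is minimax, with constant risk $p+1$. Thus a procedure is *minimax* when $\mathcal R\le p+1$ for all parameter values.

## 3 Priors for the model parameters and Bayes estimators

### 3.1 Mixtures of $g$-priors

Give probability $1/2$ to each of the null and the full model, and put $\mathcal B=S/(S+|z|^2)$. For a mixture of $g$-priors the Bayes factor satisfies

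$$
B_{p0}=\int\frac{(1+g)^{(N-p)/2}}{(1+g\mathcal B)^{N/2}}\,\pi(dg)\le\mathcal B^{-N/2}\int(1+g)^{-p/2}\,\pi(dg).
$$

The last integral is at most $(2p/n)^{p/2}$ for $g=n$, for the Zellner–Siow prior and for the prior recommended by Bayarri et al. (2012).

Let $p=o(n)$, $\sigma=1$ and $|\theta|^2=Mp$ for a fixed $M$. Then $\mathcal B^{-N/2}=e^{O_P(p)}$, so $B_{p0}\to0$. Since $|\hat\theta|\le|z|B_{p0}/\mathcal B$, we get $|\hat\theta-\theta|^2=Mp\,(1+o_P(1))$. As $M$ is arbitrary, $\sup\mathcal R/(p+1)\to\infty$ for these priors.

### 3.2 Priors defined by a power of the marginal

We call $f$ the *Gaussian transform* of a measure $\nu$ on $V$ if $f(x)=\int e^{-|x-\vartheta|^2/2}\nu(d\vartheta)$. Let $\psi=\sum_\gamma\psi_\gamma$, where $\psi_\gamma$ is the Gaussian transform of a measure $\nu_\gamma$ with a density on $V_\gamma$. For a positive integer $k$, put $\alpha=N/k$ and

$$
\Psi_\gamma(z,S)=\int_0^\infty\rho^{\alpha-1}e^{-\rho^2S/2}\psi_\gamma(\rho z)\,d\rho,\qquad\Psi=\sum_\gamma\Psi_\gamma .
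$$

The weights $\Psi_\gamma/\Psi$ come from a tempered likelihood, as in Leung and Barron (2006), and the use of a root of the marginal goes back to Stein (1981). The next lemma shows that the tempered estimator is exactly Bayes for another prior.

**Lemma 1.** *Suppose that $\psi(x)(1+|x|)^{2a}$ is bounded above and away from zero, where $p/k<2a<\alpha$. Then there is a Bayesian procedure whose marginal is proportional to $\Psi^k$. It gives positive prior probability to every $M_\gamma$ with $\nu_\gamma\ne0$, and*

$$
\Pr(M_\gamma\mid y)\ge(\Psi_\gamma/\Psi)^k,\qquad G=-\nabla_z\Psi/(2\,\partial_S\Psi).
$$

*Proof.* See Appendix A.

### 3.3 The prior $\Pi^*$

Fix $r>1$ and $K\ge1$. Whenever $\Pi^*$ is discussed we assume that $n\ge rp$ and $p\ge p_0$, where $p_0=p_0(r,K)$ is sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on $(r,K)$. Put

$$
\bar r=\frac{2r}{r-1},\qquad k=\lceil10\bar r\log(3\bar r)\rceil,\qquad\alpha=\frac Nk,\qquad J=2k(K+8),
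$$

$$
g=n^{K+2},\qquad v=n^{-K-6},\qquad\ell_n=\sqrt{\log n}.
$$

Then $N/m\le\bar r$ and $1/k\le\alpha/m\le1/17$. For $1\le i\le p$ put

$$
h_i=\Big(1+\frac{1.5\,i}{m}\Big)^{\alpha/2},\qquad\tau_i=\frac{n^{-J/i}}{10},\qquad A_i=\frac{36\,\ell_n}{\tau_i},\qquad q_i=\frac{0.9\,i\alpha}{m}.
$$

The function $\psi$ has three parts.

**A diffuse part for the full model.** This is a mixture of $g$-priors of Strawderman's type,

$$
\chi(x)=a\int_0^1u^{a-1}e^{-uv|x|^2/2}\,du,\qquad a=\frac{\alpha p}{m+2p}-1 .
$$

**Truncated $g$-priors for the submodels.** For $x=X\beta\in V$ write $b(x)=\underline\kappa^{1/2}\beta$, so that $|b(x)|\le|x|$. Let $s\in\{-1,0,1\}^p$ have support $\gamma(s)$ and $i(s)\ge1$ zeros. Define

$$
\Omega_s=\{x\in V_{\gamma(s)}:s_jb_j(x)\ge A_{i(s)}\text{ for all }j\in\gamma(s)\},
$$

$$
\phi_s(x)=(2\pi)^{-|\gamma(s)|/2}\int_{\Omega_s}\exp\Big\{-\frac{|x-\vartheta|^2}2-\frac{|\vartheta|^2}{2g}\Big\}d\vartheta ,
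$$

with $\phi_0(x)=e^{-|x|^2/2}$. The truncated densities are nonlocal in the sense of Johnson and Rossell (2012).

Let $x_s$ be the point with $b(x_s)=(A_{i(s)}+2\ell_n)s$. We call $s$ *regular* if $i(s)\ge2J$ and $|x_s|^2\le g/n$. The weight of $\phi_s$ is $w_s=h_{i(s)}$ if $s$ is regular, and $w_s=e^{-n}$ otherwise.

**Dilated copies, which belong to the full model.** Put $\phi_{s,\tau}(x)=\phi_s(x_s+\tau(x-x_s))$ and

$$
\zeta(x)=\sum_{2J\le i\le\sqrt n}\ \sum_{\substack{s\text{ regular}\\ i(s)=i}}h_i\,e^{1-0.9q_i}\int_{\tau_i}^{1/10}(10\tau)^{q_i-1}\phi_{s,\tau}(x)\,\frac{d\tau}{\tau^3}.
$$

We now set

$$
\psi=\chi+\zeta+\sum_sw_s\phi_s.\tag{3}
$$

For $0<u<1$, the function $e^{-u|x-x_0|^2/2}$ is the Gaussian transform of a multiple of a normal density on $V$. Hence $\chi+\zeta$ is a valid component $\psi_\gamma$ for the full model. For any other model, $\psi_\gamma=\sum_{\gamma(s)=\gamma}w_s\phi_s$.

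The function $\chi$ has exact order $(1+|x|)^{-2a}$, and the other terms have Gaussian tails. Moreover $2a<\alpha$ and $2ka=p+pm/(m+2p)-2k>p$. Thus Lemma 1 applies, and we denote the resulting procedure by $\Pi^*$. It gives positive probability to all $2^p$ models and depends only on $X$, $r$ and $K$.

The weights have a simple explanation. The $F$ statistic of a true submodel against the full model is close to $1$ when $d$ is large, whereas using that submodel increases the estimated risk only when the statistic exceeds about $2$. The weight $h_d$ makes the diffuse part take over at $1.5$. The truncation keeps the submodels apart, so that their number does not spoil this comparison. The remaining excess of estimated risk is exponentially small in $d$. The term $\zeta$ reduces it to a negative power of $n$, which the shrinkage due to $\chi$ absorbs.

## 4 Asymptotic results

We first collect the properties of (3) that are used below. Throughout, $\xi$ denotes an auxiliary $\chi^2_\alpha$ variable, and $I=[\alpha/(3e\bar r),\,m/2]$.

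**Lemma 2.**

i) *A positive Gaussian transform $f\le M$ satisfies $\nabla^2\log f\succeq-I_V$ and $|\nabla f|\le f\sqrt{2\log(M/f)}\le M$.*

ii) *The function $L_s=-\log\phi_s$ is convex, and*
$$
L_s(x)\ge\tfrac12\operatorname{dist}(x,\Omega_s)^2,\qquad\Delta L_s\ge i(s),\qquad|\nabla L_s|^2\le2L_s .
$$

iii) *If $x\in V_{\gamma(s)}$, $|x|^2\le g/n$ and $s_jb_j(x)\ge A_{i(s)}+2\ell_n$ for all $j\in\gamma(s)$, then $\phi_s(x)\ge1-2/n$.*

iv) *For every $i$,*
$$
\sum_{i(s)=i}\phi_s(x)^{1/10}\le3e^{-nv|x|^2/2}.
$$
*The same bound holds for $\phi_{s,\tau}$, $\tau_i\le\tau\le1$, if the sum is restricted to regular $s$.*

v) *The total weight in $\zeta$ of each $s$ is at most $4e^{1-0.06\,i(s)/k}$. Further, $\chi+\zeta\le C$ and $\sum_sw_s\phi_s\le3ph_p\le e^n$.*

vi) *For $\omega\ge0$,*
$$
h_p\,E[\xi^2e^{-\omega\xi/2};\,\xi>m/2]\le Ce^{-m/20}(1+\omega)^{-\alpha/2},\qquad h_p\,E[1+\xi;\,\xi\notin I]\le Ce^{-cn}.
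$$

*Proof.* See Appendix B.

### 4.1 The case $d\to\infty$

Let $\hat\mu_T=\bar y\mathbf 1_n+P_Ty$ be the least squares estimator in the true model.

**Theorem 1.** *There is $C_0=C_0(r,K)$ such that $\Pi^*$ has the following properties along any sequence of designs and parameters with $n\to\infty$, $n\ge rp$, $p\ge p_0$ and $\Lambda\le n^K$.*

i) *If $d\to\infty$ and $\lambda\ge C_0\,n^{C_0/d}\log n$, then in probability*
$$
\Pr(M_T\mid y)\to1\qquad\text{and}\qquad|\hat\mu-\hat\mu_T|/\sigma\to0 .
$$

ii) *If $d=0$ and $\lambda\ge C_0\log n$, then $\Pr(M_T\mid y)\to1$ in probability.*

*Proof.* See Appendix C.

When $d\ge\log n$, the signal condition in i) reduces to $\lambda\ge C\log n$, the order under which Bonferroni $t$-tests are consistent. Those tests need no stronger signal for smaller $d$. The next theorem shows that a minimax estimator does.

**Theorem 2.** *Let $X'X=nI_p$, $\sigma=1$, $8\le d<p$ and $\lambda_0>1$. Let $\hat\theta(z,S)$ be any estimator, Bayesian or not, with $E|\hat\theta-\theta|^2\le p$ for all $\theta$. Suppose that*
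$$
P\{\operatorname{dist}(\hat\theta,V_T)\le1\}\ge3/4
$$
*for every $\beta$ with exactly $d$ zeros, $\lambda\ge\lambda_0$ and $\Lambda\le n^4$. Then $\lambda_0\ge p^{2/d}/600$.*

*Proof.* See Appendix D.

Hence, if $p\ge n^b$ for some $b>0$ and $K\ge4$, the factor $n^{C_0/d}$ required for the oracle property in Theorem 1 has the right form, up to the constant in the exponent.

### 4.2 The case of bounded $d$

If only a bounded number of regressors are inactive, the conflict known for fixed $p$ persists, even when there are many active regressors.

**Theorem 3.** *Fix $d\ge1$. Let $m\to\infty$, let the eigenvalues of $X'X/n$ be bounded away from $0$ and $\infty$, and let $T_n$ have $p-d$ elements. Suppose that a sequence of Bayesian procedures is consistent along every sequence of parameters with $\sigma=1$, support $T_n$ and nonzero coefficients in $[1,2]$. Then*
$$
\sup_{\beta,\sigma}\mathcal R-(p+1)\to\infty .
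$$

*Proof.* See Appendix D.

## 5 Risk for finite sample size

We need an unbiased estimate of the risk that is valid for unknown variance and for priors without spherical symmetry.

Let $\psi$ be as in Lemma 1, and write it as a mixture $\psi=\int f\,W(df)$ of Gaussian transforms $f=e^{-L}$. For data with $S=1$, evaluate $L$ and its derivatives at $\sqrt\xi z$, and put

$$
G_f=-\frac{\nabla L}{\sqrt\xi},\qquad\langle H\rangle=E_\xi\int H\,f(\sqrt\xi z)\,W(df).
$$

Then $G=\langle\xi G_f\rangle/\langle\xi\rangle$.

**Lemma 3.** *The procedure of Lemma 1 satisfies $\mathcal R=p+1+2E[\mathcal D/\langle\xi\rangle]$, where the ratio is evaluated at $(z/\sqrt S,1)$ and*

$$
\mathcal D=\big\langle\xi^2|G_f-G|^2-\xi\Delta L\big\rangle+\tfrac{m-2}2\langle\xi\rangle|G|^2\tag{4}
$$

$$
\phantom{\mathcal D}=\big\langle\tfrac m2|\nabla L|^2-\xi\Delta L\big\rangle+\big\langle\xi(\xi-\tfrac m2)|G_f-G|^2\big\rangle-\langle\xi\rangle|G|^2.\tag{5}
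$$

*Proof.* See Appendix E.

The first term of (5) is linear in the mixture. The second term measures the disagreement between the components. Tempering keeps it under control, because $\xi$ rarely exceeds $m/2$.

**Theorem 4.** *Let $n\ge rp$ and $p\ge p_0$, and let $X$ be any design of full rank. The Bayes estimator of $\Pi^*$ satisfies:*

i) *$\mathcal R<p+1$ for every $(\beta_0,\beta,\sigma)$.*

ii) *$\mathcal R\le C\,(\overline\kappa/\underline\kappa)\,(t+1)\log n$ whenever $\Lambda\le n^K$, with no condition on $\lambda$.*

*Proof.* See Appendix F.

Part ii) shows that, for well conditioned designs, the improvement over least squares is large at sparse parameters even if some nonzero coefficients are too small to be detected. The logarithmic factor is the usual risk inflation of variable selection (Foster and George, 1994).

**Corollary 1.** *Let $n\to\infty$ with $n\ge rp$, and let the eigenvalues of $X'X/n$ be bounded away from $0$ and $\infty$. Let $T_n$ be models different from the full model. The following are equivalent.*

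a) *Some sequence of Bayesian procedures is minimax for all large $n$, and is consistent along all sequences of parameters in the standard setting with support $T_n$.*

b) *$p-|T_n|\to\infty$.*

*The single procedure $\Pi^*$ with $K=3$ serves for all the sequences $T_n$ in b).*

*Proof.* Under b) we have $n^{C_0/d}\log n=o(n)$, so Theorems 1 and 4 give a). If b) fails, then $d$ is constant along a subsequence, and Theorem 3 contradicts a). ∎

## 6 Conclusion

In the standard setting with $n\ge rp$, the conflict between posterior consistency and minimaxity is confined to true models that omit a bounded positive number of regressors. For $p\ge p_0$, one prior dominates least squares everywhere, and it is consistent when the number of omitted regressors is zero or diverges.

This does not contradict Yang (2005) or Leeb and Pötscher (2008). Near a submodel the risk can still be much larger than that of least squares in that submodel. However, a procedure that discards $d$ coordinates saves about $d$ units of risk, and when $d\to\infty$ this saving covers the bias incurred near the submodel. The bound concerns the total quadratic loss and gives no protection to an individual coefficient.

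The construction is an existence result. Its constants are large, its model probabilities are determined by the construction, and we have not addressed its computation. Open questions are the best constant in the exponent of $n^{C_0/d}$, the removal of the bound on $\Lambda$, and the case $n/p\to1$.

## Appendix A. Proof of Lemma 1

Let $\nu=\sum_\gamma\nu_\gamma$. Write $\Psi^k$ as a multiple integral in $(\rho_1,\vartheta_1),\dots,(\rho_k,\vartheta_k)$. Put $\rho_j=\rho\omega_j$, where $\omega$ lies in the positive part of the unit sphere of $\mathbb R^k$, and let $\vartheta=\sum_j\omega_j\vartheta_j$. Since $k\alpha=N$,

$$
\prod_j\rho_j^{\alpha-1}d\rho_j=\rho^{N-1}d\rho\,\Big(\prod_j\omega_j^{\alpha-1}\Big)d\omega,\qquad\sum_j|\rho_jz-\vartheta_j|^2=|\rho z-\vartheta|^2+\sum_j|\vartheta_j|^2-|\vartheta|^2 .
$$

Hence $\Psi^k$ has the form (1), with $\Pi$ replaced by the image $\Pi'$ of the measure

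$$
\exp\Big\{-\tfrac12\Big(\sum_j|\vartheta_j|^2-|\vartheta|^2\Big)\Big\}\Big(\prod_j\omega_j^{\alpha-1}\Big)d\omega\prod_j\nu(d\vartheta_j)
$$

under the map $(\omega,\vartheta_1,\dots,\vartheta_k)\mapsto\vartheta$.

Integrating (1) over $z$ gives

$$
\int_V\Psi(z,1)^kdz=(2\pi)^{p/2}\,\Pi'(V)\int_0^\infty\rho^{m-1}e^{-\rho^2/2}d\rho .
$$

As $2a<\alpha$, we have $\Psi(z,1)=O((1+|z|)^{-2a})$. The left side is then finite because $2ak>p$, so $\Pi'$ can be normalized.

For fixed $\omega$, the map sends $V_{\gamma_1}\times\dots\times V_{\gamma_k}$ linearly onto $V_{\gamma_1\cup\dots\cup\gamma_k}$. The part of $\Pi'$ arising from $\nu_{\gamma_1},\dots,\nu_{\gamma_k}$ therefore has a density on the latter space. Thus the normalized $\Pi'$ is a Bayesian procedure, and

$$
\Pr(M_\gamma\mid y)=\Psi^{-k}\sum_{\gamma_1\cup\dots\cup\gamma_k=\gamma}\ \prod_j\Psi_{\gamma_j}\ge(\Psi_\gamma/\Psi)^k .
$$

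The formula for $G$ follows from (2). ∎

## Appendix B. Proof of Lemma 2

i) The function $\log f(x)+|x|^2/2$ is the logarithm of a Laplace transform, so it is convex. Hence

$$
\log M\ge\log f(x+u)\ge\log f(x)+u\cdot\nabla\log f(x)-|u|^2/2 .
$$

Take $u=\nabla\log f(x)$, and note that $w\sqrt{2\log(1/w)}\le1$ on $(0,1]$.

ii) Marginals of log-concave functions are log-concave (Prékopa, 1973), so $L_s$ is convex. With $\gamma=\gamma(s)$ we have

$$
L_s(x)=\tfrac12|x-P_\gamma x|^2+L_s(P_\gamma x),\tag{6}
$$

which gives $\Delta L_s\ge i(s)$.

If $x^*$ is the projection of $x$ on the convex set $\Omega_s$, then $|x-\vartheta|^2\ge|x-x^*|^2+|\vartheta-x^*|^2$ for $\vartheta\in\Omega_s$. Integration gives the distance bound. In particular $\phi_s\le1$, and i) gives the gradient bound.

iii) Let $Z$ be standard normal on $V_{\gamma(s)}$. Each $b_j(Z)$ has variance at most one, so

$$
\phi_s(x)=E\big[e^{-|x+Z|^2/(2g)};\,x+Z\in\Omega_s\big]\ge1-pn^{-2}-\frac{|x|^2+p}{2g}\ge1-\frac2n .
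$$

iv) Put $x'=x_s+\tau(x-x_s)$ and $L=L_s(x')$. Let $I_0=\{0\}$ and $I_{\pm1}=\pm[A_i/2,\infty)$.

If $s_j=0$, then $|b_j(x')|=\tau|b_j(x)|$. If $s_j\ne0$, then $\tau A_i\ge36\ell_n$ gives

$$
(A_i-s_jb_j(x'))_+=\tau\big(A_i+2\ell_n-2\ell_n/\tau-s_jb_j(x)\big)_+\ge\tau\operatorname{dist}(b_j(x),I_{s_j}).
$$

By ii) and $|b(\cdot)|\le|\cdot|$, it follows that $L\ge\frac{\tau^2}2\sum_j\operatorname{dist}(b_j(x),I_{s_j})^2$.

Every real number is at distance at least $A_i/4$ from two of the three sets $I_{-1},I_0,I_1$. Therefore

$$
\sum_se^{-L/20}\le\big(1+2e^{-\tau^2A_i^2/640}\big)^p\le(1+2n^{-2})^p\le2 .
$$

Next, replacing $\Omega_s$ by $V_{\gamma(s)}$ in the definition of $\phi_s$ shows that $L\ge|x'|^2/(4g)$. For regular $s$ we have $\tau^2|x|^2\le2|x'|^2+2g/n$ and $\tau^2\ge1/(100n)$. Hence

$$
e^{-L/20}\le e^{1/20}e^{-nv|x|^2/2}.
$$

For $\tau=1$ this holds for every $s$, since then $x'=x$. Multiplying the two bounds proves iv).

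v) We have $h_i\le e^{0.75\,i\alpha/m}$, and so

$$
h_i\,e^{1-0.9q_i}\le e^{1-0.06\,i/k}.\tag{7}
$$

For $i\ge2J$ we have $q_i\ge32$, and $\int_0^{1/10}(10\tau)^{q_i-1}\tau^{-3}d\tau=100/(q_i-3)\le4$. This proves the first claim. Together with iv) and $\chi\le1$, it gives $\chi+\zeta\le C$.

By the choice of $k$,

$$
2^{\alpha/2}h_p\le(3\bar r)^{\alpha/2}\le e^{m/20}.\tag{8}
$$

The last claim follows from iv) and (8).

vi) On $\{\xi>m/2\}$ we have $\xi^2\le Ce^{\xi/4-m/10}$. Also

$$
Ee^{\xi/4-\omega\xi/2}=(\tfrac12+\omega)^{-\alpha/2}\le2^{\alpha/2}(1+\omega)^{-\alpha/2}.
$$

Now (8) gives the first bound. The Chernoff bound $P\{\xi<\alpha/(3e\bar r)\}\le(3\bar r)^{-\alpha/2}$, together with (8) and the first bound, gives the second. ∎

## Appendix C. Proof of Theorem 1

By scale equivariance we take $\sigma=1$. Write $\varepsilon=z-\theta$ and $z^\perp=z-P_Tz$. For fixed data put

$$
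\rho=\sqrt{\xi/S},\qquad x=\rho z,\qquad x_T=P_Tx,\qquad x^\perp=\rho z^\perp .
$$

Then

$$
\frac{\Psi_T}{\Psi}=\frac{E_\xi\psi_T(x)}{E_\xi\psi(x)},\qquad G=\frac{E_\xi[\rho\nabla\psi(x)]}{E_\xi[\rho^2\psi(x)]}.\tag{9}
$$

If $m/2\le S\le2m$ and $\xi\in I$, then $\rho_0\le\rho\le1$, where $\rho_0=(6e\bar rk)^{-1/2}$.

**Part i).** The following hold simultaneously with probability tending to one:

- $m/2\le S\le2m$ and $|z^\perp|^2\le1.2\,dS/m$;
- $\max_j|b_j(P_T\varepsilon)|\le2\ell_n$ and $|P_T\varepsilon|^2\le2n$;
- $|P_{\gamma\cup T}z^\perp|^2\le16\,|\gamma\setminus T|\log n$ for every $\gamma$.

The first line uses $d\to\infty$. The third follows from $P(\chi_l^2>16\,l\log n)\le2^{l/2}n^{-4l}$ and a union bound. We work on this event.

*The true component.* Choose $C_0$ so that the hypothesis implies $\sqrt\lambda\ge3A_d/\rho_0$, and let $s^0=\operatorname{sign}\beta$. Then $|x_{s^0}|^2\le\Lambda\le g/n$, so $s^0$ is regular for large $d$.

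For $\xi\in I$ we have $s_j^0b_j(x_T)\ge2A_d$ for $j\in T$, and $|x_T|^2\le2n^K+4n\le g/n$. By (6) and Lemma 2 iii),

$$
\phi_{s^0}(x)=e^{-|x^\perp|^2/2}\phi_{s^0}(x_T),\qquad\phi_{s^0}(x_T)\ge1-2/n.\tag{10}
$$

Put $Q=h_dE_\xi[e^{-|x^\perp|^2/2};\,\xi\in I]$. By Lemma 2 vi),

$$
Q\ge\Big(\frac{1+1.5\,d/m}{1+1.2\,d/m}\Big)^{\alpha/2}-Ce^{-cn}\ge\Big(1+\frac d{4N}\Big)^{N/(2k)}-Ce^{-cn}\ge\tfrac12e^{cd}.\tag{11}
$$

*The other sign vectors.* Let $s$ differ from $s^0$ in $l\ge1$ coordinates, and let $\xi\in I$. For $\vartheta\in\Omega_s$ put $u=\vartheta-x_T$. At each of the $l$ coordinates $|b_j(u)|\ge360\ell_n$, so $|u|\ge360\sqrt l\,\ell_n$.

Since $u\in V_{\gamma(s)\cup T}$, we have $|x^\perp\cdot u|\le4\sqrt l\,\ell_n|u|$. Therefore $|x-\vartheta|^2\ge|x^\perp|^2+|u|^2/2$, and Lemma 2 ii) gives

$$
\phi_s(x)\le n^{-10l}e^{-|x^\perp|^2/2}.
$$

There are at most $(2p)^l$ such $s$, and $w_s\le h_{i(s)}\le h_de^l$. Thus $f=\sum_{s\ne s^0}w_s\phi_s$ satisfies

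$$
f(x)\le n^{-8}h_d\,e^{-|x^\perp|^2/2},\qquad\xi\in I.\tag{12}
$$

*Consistency.* By Lemma 2 v) and vi), the contribution to $E_\xi\psi(x)$ of $\chi+\zeta$, and that of all the terms on $\{\xi\notin I\}$, are bounded by $C$. By (9)–(12),

$$
1-\Psi_T/\Psi\le C(n^{-8}+e^{-cd}).
$$

Lemma 1 now gives $\Pr(M_T\mid y)\to1$.

*The oracle property.* By (9),

$$
\hat\mu-\hat\mu_T=G+z^\perp=\frac{E_\xi[\rho\{\nabla\psi(x)+x^\perp\psi(x)\}]}{E_\xi[\rho^2\psi(x)]}.
$$

The denominator is at least $\rho_0^2Q/2$. We bound the norms of the four contributions to the numerator, using Lemma 2 i) and $|z^\perp|^2\le2.4\,d$.

- For $\xi\in I$, we have $\nabla\phi_{s^0}(x)+x^\perp\phi_{s^0}(x)=e^{-|x^\perp|^2/2}\nabla\phi_{s^0}(x_T)$. By (10) this term contributes at most $CQn^{-1/2}$.
- Since $f\le e^n$ everywhere, $|\nabla f|\le2\sqrt n\,f+1$; to see this, treat $f\ge e^{-n}$ and $f<e^{-n}$ separately. By (12), the contribution of $f$ on $\{\xi\in I\}$ is at most $Qn^{-7}+1$.
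- The function $\chi+\zeta$ and its gradient are bounded by $C$, so it contributes at most $C\sqrt d$.
- The function $\sum_sw_s\phi_s$ and its gradient are bounded by $3ph_p$. By Lemma 2 vi), its contribution on $\{\xi\notin I\}$ is at most $C$.

By (11), $|\hat\mu-\hat\mu_T|\le C(n^{-1/2}+\sqrt d\,e^{-cd})\to0$.

**Part ii).** Now $z^\perp=0$, and the same event has probability tending to one. Put $A_0=360\ell_n$ and $h_0=1$. The proof of (12) gives $\sum_sw_s\phi_s(x)\le n^{-8}$ for $\xi\in I$. On the same set, $\psi_T(x)\ge\chi(x)\ge e^{-v|x|^2/2}\ge1/2$. By Lemma 2 v) and vi), $\Psi_T/\Psi\to1$. ∎

## Appendix D. Proofs of Theorems 2 and 3

Both proofs use the argument behind the van Trees inequality (Gill and Levit, 1995). Let $z\sim N(\theta,I)$ in dimension $j$. Let $\theta$ have a compactly supported, continuously differentiable density $f$, with $\mathcal I=E|\nabla\log f(\theta)|^2<\infty$. Let $G$ be a square integrable function of $z$ and of variables independent of $(z,\theta)$.

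Integration by parts in $\theta$ gives $E[G\cdot(z-\theta)]=-E[G\cdot\nabla\log f(\theta)]$. Hence

$$
E|z+G-\theta|^2\ge j+\tfrac12E|G|^2-2\mathcal I.\tag{13}
$$

The density $H^{-1}\cos^2\{\pi u/(2H)\}$ on $[-H,H]$ has information $\pi^2/H^2$.

### Proof of Theorem 2

Use the orthonormal coordinates $\theta_j=\sqrt n\beta_j$, and put $G=\hat\theta-z$. We may assume $\lambda_0\le p$. Let $A=\sqrt{\lambda_0}$ and $H=4Ap/d\ge4$. Let the $\theta_j$ be independent with the above density, so that $\Lambda\le pH^2\le n^4$. By (13),

$$
E|G|^2\le4p\pi^2/H^2\le2.5\,d^2/p.\tag{14}
$$

For $D\subset\{1,\dots,p\}$ with $|D|=d$, consider the event that $|\theta_j|\le1$ for $j\in D$ and $|\theta_j|\ge A$ for $j\notin D$. These events are disjoint. With $\varphi$ the standard normal density,

$$
\int_{-1}^1\varphi(z_j-u)\,\frac1H\cos^2\frac{\pi u}{2H}\,du\ge\frac{2e^{-1/2}\cos^2(\pi/8)}H\,\varphi(z_j)\ge\frac{\varphi(z_j)}H .
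$$

In a lower bound for $E|G|^2$ we may therefore replace each $\theta_j$, $j\in D$, by $0$, at the cost of a factor $1/H$.

The resulting parameter has exactly $d$ zeros and $\lambda\ge\lambda_0$. Under it, $|z_D|\ge2$ and $|\hat\theta_D|\le1$ hold together with probability at least $1/2$, and then $|G|\ge1$. Also $P(|\theta_j|\ge A)\ge1-d/(2p)$. Hence

$$
E|G|^2\ge\frac12\binom pdH^{-d}\Big(1-\frac d{2p}\Big)^p\ge\frac12(4eA)^{-d}.
$$

With (14) this gives $(4eA)^d\ge p/(5d^2)$. Since $(5d^2)^{1/d}\le2.1$ for $d\ge8$, we obtain $A^2\ge p^{2/d}/600$. ∎

### Proof of Theorem 3

Suppose that $\sup\mathcal R\le p+1+M$ along a subsequence. Let $\mathbf e$ be a unit vector of $V$ orthogonal to $V_T$. For a fixed $u\ge0$, let $\mathbb P_u$ be the law under which $\sigma=1$ and $\theta=X_T\beta_T+u\mathbf e$, where the $\beta_j$, $j\in T$, are independent with the squared cosine density on $[1,2]$.

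The information of $X_T\beta_T$ is at most $4\pi^2t/\underline\kappa$, which is bounded. Applying (13) in $V_T$ gives

$$
\tfrac12\mathbb E_u|P_TG|^2+\mathbb E_u|\hat\theta-P_T\hat\theta-u\mathbf e|^2\le M',\tag{15}
$$

where $M'$ depends neither on $n$ nor on $u$. In particular $|G|=O_P(1)$ under $\mathbb P_u$. Also $|z|=O_P(n)$ and $S=O_P(n)$.

Let $\eta=E(\sigma^{-2}\mid y)=-2\partial_SF/F$. By (1), $F(wz,w^2S)=w^{-N}F(z,S)$ for $w>0$. Euler's identity and (2) give

$$
1/\eta=(S-z\cdot G)/N=O_P(1).\tag{16}
$$

Define new data $y'$ by $z'=z+\mathbf e$ and $S'=S-2z\cdot\mathbf e-1$. We have $S'>0$ with probability tending to one, and

$$
S'+|z'-\theta|^2=S+|z-\theta|^2-2\,\theta\cdot\mathbf e\qquad\text{for all }\theta .
$$

Thus the contribution of $M_T$ to (1) is the same at $y$ and at $y'$. By Jensen's inequality,

$$
\frac1{\Pr(M_T\mid y')}\ge\frac{F(z',S')}{F(z,S)}=E\big(e^{\theta\cdot\mathbf e/\sigma^2}\mid y\big)\ge\exp(\eta\,\hat\theta\cdot\mathbf e).\tag{17}
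$$

The shift $S'-S$ is $O_P(1)$ and is independent of $S$. As $m\to\infty$, the law of $(z',S')$ under $\mathbb P_u$ is therefore within $o(1)$ in total variation of the law of $(z,S)$ under $\mathbb P_{u+1}$. The latter is contiguous to the law under $\mathbb P_0$, since they differ by a fixed shift of one independent normal coordinate.

Consistency along every sequence is uniform consistency, so $\Pr(M_T\mid y)\to1$ under $\mathbb P_0$. It follows that $\Pr(M_T\mid y')\to1$ under $\mathbb P_u$.

By (16) and (17), $(\hat\theta\cdot\mathbf e)_+\to0$ in $\mathbb P_u$-probability. The lower limit of the left side of (15) is then at least $u^2$. Taking $u^2>M'$ gives a contradiction. ∎

## Appendix E. Proof of Lemma 3

In this proof the implied constants may depend on $n$ and $\psi$.

Let $\mathbf e_1,\dots,\mathbf e_p$ be an orthonormal basis of $V$. Since $1+u^2\le2\cosh u$, the derivatives of $\psi$ of order at most two are bounded by a constant times $\sum_j\{\psi(x+\mathbf e_j)+\psi(x-\mathbf e_j)\}$. They are therefore $O((1+|x|)^{-2a})$.

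As $2a<\alpha$, the derivatives of $\Psi$ of order at most two at $S=1$ are $O((1+|z|)^{-2a})$, and $-\partial_S\Psi$ has exactly this order. Hence $G$ and its first derivatives are bounded at $S=1$. The relation $G(wz,w^2S)=wG(z,S)$ then shows that $|G|^2/S$, $\nabla_zG$ and $\partial_S|G|^2$ are bounded everywhere.

We may thus apply the identities of Stein (1981) and Efron and Morris (1976),

$$
E\frac{(z-\theta)\cdot G}{\sigma^2}=E\operatorname{div}G,\qquad E\frac{|G|^2}{\sigma^2}=E\Big[\frac{m-2}S|G|^2+2\,\partial_S|G|^2\Big].
$$

They give

$$
\mathcal R=p+1+2E\Big[\operatorname{div}G+\partial_S|G|^2+\frac{m-2}{2S}|G|^2\Big].
$$

The expression in brackets depends only on $z/\sqrt S$.

For general $S$, define $\langle\cdot\rangle$ with a weight proportional to $\xi^{\alpha/2-1}e^{-\xi S/2}f(\sqrt\xi z)$. Then $\langle\xi(G_f-G)\rangle=0$ identically in $(z,S)$. Apply the operator $\partial_{z_j}+2G_j\partial_S$ to the $j$th coordinate of this identity, and sum over $j$. The operator multiplies the weight by $\xi(G_f-G)_j$, and $\operatorname{div}G_f=-\Delta L$. We obtain

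$$
\langle\xi\rangle\big(\operatorname{div}G+\partial_S|G|^2\big)=\big\langle\xi^2|G_f-G|^2-\xi\Delta L\big\rangle ,
$$

which proves (4). Finally, (5) follows from

$$
\langle\xi\rangle|G|^2=\langle|\nabla L|^2\rangle-\langle\xi|G_f-G|^2\rangle .\qquad∎
$$

## Appendix F. Proof of Theorem 4

### Part i)

We apply Lemma 3 with the components $e^{-uv|x|^2/2}$, $\phi_s$ and $\phi_{s,\tau}$ of (3). Let $S=1$, $\omega=v|z|^2$ and $U=(1+\omega)^{-\alpha/2}$. It suffices to prove that $\mathcal D<0$ for every $z$.

*Step 1: the components of $\chi$.* Here $L=uv|x|^2/2$, and $G_f=-uvz$ does not depend on $\xi$. Since $\alpha+2\le m/2$,

$$
E\big[\xi(\xi-\tfrac m2)e^{-u\omega\xi/2}\big]=\alpha(1+u\omega)^{-\alpha/2-1}\Big(\frac{\alpha+2}{1+u\omega}-\frac m2\Big)\le0 .
$$

So the contribution of $\chi$ to the second term of (5) is not positive.

By the choice of $a$,

$$
\frac d{du}\big[u^{a+1}(1+u\omega)^{-\alpha/2}\big]=\frac\alpha{m+2p}\,u^a(1+u\omega)^{-\alpha/2-1}\big(p-\tfrac m2u\omega\big).\tag{18}
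$$

The contribution of $\chi$ to the first term of (5) is therefore

$$
a\alpha v\int_0^1u^a(1+u\omega)^{-\alpha/2-1}\big(\tfrac m2u\omega-p\big)du=-av(m+2p)\,U\le-mvU.\tag{19}
$$

Integrating (18) also gives $U\le(a+1)\int_0^1u^a(1+u\omega)^{-\alpha/2-1}du$. Hence

$$
\langle\xi\rangle\ge a\alpha\int_0^1u^{a-1}(1+u\omega)^{-\alpha/2-1}du\ge U .
$$

*Step 2: the other components in the second term of (5).* These components satisfy $\xi|G_f|^2=|\nabla L|^2\le2L$, so

$$
\xi(\xi-\tfrac m2)|G_f-G|^2\le(4\xi L+2\xi^2|G|^2)\,\mathbf 1\{\xi>m/2\}.
$$

Use $Le^{-L}\le e^{-L/10}$ and Lemma 2 iv)–vi). The total contribution is at most $Cpe^{-m/20}(1+|G|^2)U$. Since $\langle\xi\rangle\ge U$, the sum of the second and third terms of (5) is at most $Cpe^{-m/20}U$.

*Step 3: the other components in the first term of (5).* Let $f=\phi_{s,\tau}$ and $i=i(s)$, where $\tau=1$ corresponds to $\phi_s$. By Lemma 2 ii),

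$$
\tfrac m2|\nabla L|^2-\xi\Delta L\le m\tau^2\,(L-i\xi/m).\tag{20}
$$

We also use the elementary inequality

$$
(L-q)e^{-L}\le e^{-0.9q}e^{-L/10}.\tag{21}
$$

a) By Lemma 2 iv), the sign vectors that are not regular contribute at most $3mpe^{-n}U$.

b) Fix $i>\sqrt n$. By (20), (21) and Lemma 2 iv), the regular $s$ with $i(s)=i$ contribute at most

$$
3mh_i\,Ee^{-0.9\,i\xi/m-n\omega\xi/2}=3mh_i\Big(1+\frac{1.8\,i}m+n\omega\Big)^{-\alpha/2}\le3m\Big(\frac{1+1.5\,i/m}{1+1.8\,i/m}\Big)^{\alpha/2}U .
$$

The right side is at most $3m(1+0.2\,i/N)^{-N/(2k)}U\le3me^{-0.09\,i/k}U$.

c) Consider the regular $s$ with $i(s)\le\sqrt n$, and their dilated copies, on the event $\xi<0.9\alpha$. The indicator of this event is at most $e^{0.045\alpha-0.05\xi}$, and $h_i\le e^{\sqrt n}$. By Lemma 2 iv) and v), the contribution is at most

$$
Cmp\,e^{\sqrt n}e^{0.045\alpha}(1.1+n\omega)^{-\alpha/2}\le Cmp\,e^{\sqrt n-0.002\alpha}U .
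$$

d) Consider the same components on the event $\xi\ge0.9\alpha$. Fix $s$ and $\xi$. Write $q=q_i$, so that $q\le i\xi/m$, and put $L_\tau=-\log\phi_{s,\tau}(\sqrt\xi z)$.

The function $\tau\mapsto L_\tau$ is convex, and $0\le L_0\le1$ by Lemma 2 iii). Hence

$$
L_{1/10}\le1+L_1/10,\qquad L_\tau\le1+\tau L_\tau'.
$$

By (20) and (21), the term $h_i\phi_s$ contributes at most

$$
mh_i(L_1-q)e^{-L_1}\le mh_i\,e^{1-0.9q}\,e^{-L_{1/10}} .
$$

Its dilated copies contribute at most $mh_ie^{1-0.9q}$ times

$$
\int_{\tau_i}^{1/10}(10\tau)^{q-1}(L_\tau-q)e^{-L_\tau}\frac{d\tau}\tau\le-\int_{\tau_i}^{1/10}\frac d{d\tau}\big[(10\tau)^{q-1}e^{-L_\tau}\big]d\tau=(10\tau_i)^{q-1}e^{-L_{\tau_i}}-e^{-L_{1/10}} .
$$

The two terms in $e^{-L_{1/10}}$ cancel.

Since $q-1\ge i/(2k)$, we have $(10\tau_i)^{q-1}\le n^{-J/(2k)}=v/n^2$. By (7), what remains is at most $e\,mvn^{-2}\phi_{s,\tau_i}(\sqrt\xi z)$. Sum over $s$ and $i$ with Lemma 2 iv), and take the expectation in $\xi$. The total is at most $9mvU/n$.

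*Step 4.* Adding (19) and the bounds of Steps 2 and 3,

$$
\mathcal D\le U\big(-mv+9mv/n+Cn^2e^{-c\sqrt n}\big).
$$

Since $v=n^{-K-6}$ and $n\ge p_0$, this is negative when $p_0$ is large. This proves i).

### Part ii)

Take $\sigma=1$, use the notation of Appendix C, and put $H=(\overline\kappa/\underline\kappa)(t+1)\log n$. By i) we may assume that $H\le c_1p$, where $c_1=c_1(r,K)$ is as small as we wish.

Then $d\ge p/2$ and $n^{J/d}\le2$, so $A_d\le720\ell_n$. For $s^0=\operatorname{sign}\beta$ we get $|x_{s^0}|^2\le722^2H\le n$. In particular, $s^0$ is regular.

*The exceptional event.* Let $\mathcal E$ be the event that

$$
m/2\le S\le2m,\qquad|\varepsilon|^2\le1.2\,pS/m,\qquad|P_\gamma\varepsilon|^2\le16|\gamma|\log n\ \text{ for all }\gamma .
$$

Its complement has probability at most $C(e^{-cp}+n^{-3})$.

By Lemma 2 i) we have $\Delta L\le p$. Thus (4) and $\mathcal D<0$ imply $|G|^2\le2pS/(m-2)$ for all data. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes at most $C$ to the risk. From now on we work on $\mathcal E$. By (9),

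$$
\hat\theta-\theta=\frac{E_\xi[\rho\{\nabla\psi(x)+\rho\varepsilon\psi(x)\}]}{E_\xi[\rho^2\psi(x)]}.\tag{22}
$$

*The denominator.* Put $Q'=h_pE_\xi[e^{-\rho^2|\varepsilon|^2/2};\,\xi\in I]$. As in (11), $Q'\ge\frac12e^{cp}$.

For $\xi\in I$, the point $x^*=\rho\theta+x_{s^0}$ satisfies the conditions of Lemma 2 iii). Parts i) and ii) of that lemma give

$$
L_{s^0}(x_T)\le2+|x_T-x^*|^2\le CH .
$$

Also $h_d\ge h_pe^{-t}$ and $|x^\perp|\le\rho|\varepsilon|$. By (6), the denominator of (22) is at least $\rho_0^2e^{-C_1H}Q'$, where $C_1$ does not depend on $c_1$. For small $c_1$ this bound is exponentially large in $p$.

*The numerator.* As in Appendix C, the function $\chi+\zeta$ and the event $\xi\notin I$ contribute at most $C\sqrt p$ to the numerator. They therefore contribute at most $C$ to (22).

For $\xi\in I$, put $u=\vartheta-\rho\theta$. The vector $\nabla\phi_s(x)+\rho\varepsilon\phi_s(x)$ is obtained by inserting the factor $u$ in the integral that defines $\phi_s(x)$. Let $M=16(17+C_1)$. The region $|u|^2\le MH$, summed over all $s$, contributes at most $\sqrt{MH}/\rho_0$ to (22).

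Now let $|u|^2>MH$, $\vartheta\in\Omega_s$ and $l=|\gamma(s)\setminus T|$. Then $|u|^2\ge360^2\,l\log n$ and $\rho\,\varepsilon\cdot u\le16(t+l)\log n+|u|^2/4$. Hence

$$
|u|e^{-|x-\vartheta|^2/2}\le e^{-\rho^2|\varepsilon|^2/2}\,n^{16(t+l)}\,|u|e^{-|u|^2/4}\le2e^{-\rho^2|\varepsilon|^2/2}\,n^{16t-4l}\,e^{-MH/16}\,e^{-|u|^2/16}.
$$

The integral of $(2\pi)^{-|\gamma(s)|/2}e^{-|u|^2/16}$ over $V_{\gamma(s)}$ is at most $3^{t+l}$. There are at most $3^t(2p)^l$ sign vectors with a given $l$, and $w_s\le h_p$. So this region contributes to the numerator at most

$$
4n^{17t}e^{-MH/16}Q'\le4e^{-C_1H}Q',
$$

and it contributes at most $C$ to (22).

Thus $|\hat\theta-\theta|^2\le CH$ on $\mathcal E$, which proves ii). ∎
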